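# What a Fisher kernel classifier can lose to its own generative model

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained with the Fisher kernel $K$ is often said to be, with enough data, at least as accurate as the MAP rule of the model that supplied the kernel. We ask how much less accurate it can be. We consider the kernels $(1+K)^m$ in the most favourable case: the label is a latent variable with a free prior, and the data come from the model itself. For every convex, classification-calibrated margin loss, we express the worst-case asymptotic excess error exactly as an extremal problem for polynomials in one variable. For support vector machines it is $(\sqrt2-1)/4\approx0.104$ when $m=1$ or $2$. For large $m$ it is $(2\beta+o(1))/m$, where $\beta=0.28016\ldots$ is Bernstein's constant. For logistic regression it has exact order $1/m$. These bounds do not depend on the number of parameters, and for both losses the worst case is approached by hidden Markov models with six states.

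## 1 Introduction

A generative model that has the class label among its latent variables can be used for classification in two ways. One can report its maximum a posteriori (MAP) label. Or one can follow Jaakkola and Haussler [4], derive the Fisher kernel $K$ from the model, and train a classifier with $K$ or $(1+K)^m$. Theorem 1(c) of [4] says that the second route is asymptotically no worse than the first. The argument given there shows that the MAP rule is among the available classifiers. It does not show that minimizing a convex loss will select it.

There are reasons for doubt. Tsuda et al. noted that a logistic function of the Fisher score need not reproduce the posterior [9], and gave conditions under which it is realizable and estimation is consistent [10]. Convex losses can fail badly over linear classes that contain a good classifier [2, 7], although in those examples the class does not contain the posterior itself. Simulations in [12] show logistic regression failing when the posterior is linear in the features. To our knowledge, the possible size of the failure for the Fisher kernel has not been determined.

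Here we determine it for correctly specified models, for every convex calibrated loss and every degree $m$. For the hinge and logistic losses the guarantee fails at every degree, but a dimension-free substitute of order $1/m$ holds. For the hinge loss the sharp asymptotic constant is the one that governs polynomial approximation of $|x|$.

## 2 Kernel classifiers and their losses

Examples $X$ have labels $S=\pm1$, and $\mu=\mu(X)=E[S\mid X]$. A discriminant function $f$ predicts $\operatorname{sign}f(X)$. Its *excess error* $\mathcal E(f)$ is its error probability minus that of $\operatorname{sign}\mu$. However ties are broken,

$$E\,e^\circ(\mu,f)\le \mathcal E(f)\le E\,e(\mu,f),\qquad e^\circ(\mu,t)=|\mu|\,1[\mu t<0],\quad e(\mu,t)=|\mu|\,1[\mu t\le0].$$

A *loss* will mean a convex function $\varphi:\mathbb R\to[0,\infty)$ that is differentiable at $0$, with $a=-\varphi'(0)>0$. These are the convex calibrated losses of [1]. The risk of $f$ is $R(f)=E\,\varphi(Sf(X))=E\,C(f,\mu)$, where

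$$C(t,\mu)=\tfrac{1+\mu}2\,\varphi(t)+\tfrac{1-\mu}2\,\varphi(-t).\tag{1}$$

We call $(\mu,t,r)$ a *triple* if $|\mu|\le1$ and $r$ is a subgradient of $C(\cdot,\mu)$ at $t$. Two facts will be used repeatedly.

**(F1)** At $t=0$ we have $r=-a\mu$. As $t\to0$, $r\to-a\mu$ uniformly in $\mu$.

**(F2)** For fixed $|\mu|<1$, $r$ is eventually above a positive constant as $t\to\infty$, and below a negative constant as $t\to-\infty$. This is because the slopes of $\varphi$ are at most $-a$ on the negative axis, and have a nonnegative limit at $+\infty$.

## 3 The Fisher kernel of a correct model

Consider a model $P(X|\theta)=\sum_S P(S|\theta)P(X|S,\theta)$. As in [4], the prior $\pi=P(S=1|\theta)\in(0,1)$ is a free parameter that does not enter the class-conditional distributions. The Fisher score is $U_X=\nabla_\theta\log P(X|\theta)$, the information matrix $I$ is assumed positive definite, and $K(X,X')=U_X^TI^{-1}U_{X'}$. Throughout, the data are drawn from the model at the same $\theta$ at which the kernel is computed. The MAP rule is then $\operatorname{sign}\mu$.

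The discriminant functions of $(1+K)^m$ form the space $\mathcal F_m$ of polynomials of degree at most $m$ in $U_X$. Replacing $I$ by the identity gives the same space. The score of the prior is

$$\partial_\pi\log P(X|\theta)=\frac{\mu(X)-(2\pi-1)}{2\pi(1-\pi)},\tag{2}$$

so $\mathcal F_m$ contains $Q(\mu)$ for every polynomial $Q$ of degree at most $m$.

Training aims to drive the *regret* $\operatorname{Reg}(f)=R(f)-\inf_{\mathcal F_m}R$ to zero. We define the *price* of the loss as the excess error that can remain when it succeeds:

$$\Pi_m(\varphi)=\lim_{\delta\downarrow0}\ \sup\{\mathcal E(f):\ \text{any model as above},\ f\in\mathcal F_m,\ \operatorname{Reg}(f)\le\delta\}.\tag{3}$$

Read as a statement about trained classifiers, the guarantee in [4] would require $\Pi_m(\varphi)=0$.

## 4 The price of a loss

At a minimizer $f$ of the risk, the subgradients $r$ are orthogonal to $\mathcal F_m$, and so to $f-Q(\mu)$. Subtracting a multiple of $r\,(f-Q(\mu))$ from the excess error therefore leaves its mean unchanged. This suggests the bound

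$$\Lambda(c,Q)=\sup_{\text{triples }(\mu,t,r)}\big\{e(\mu,t)-c\,r\,(t-Q(\mu))\big\}.\tag{4}$$

The bound uses nothing about the other scores, and it turns out to be exact.

**Theorem 1** *For every loss $\varphi$ and every $m\ge1$:*

*a) $\Pi_m(\varphi)=\inf\Lambda(c,Q)$, over $c>0$ and odd polynomials $Q$ of degree at most $m$.*

*b) If $0<\lambda<\Pi_m(\varphi)$, there are a model on a finite sample space and a $\delta>0$ such that every $f\in\mathcal F_m$ with regret at most $\delta$ has $\mathcal E(f)>\lambda$. The model can be a mixture of three fixed distributions with free weights. If $\varphi$ grows at most polynomially, it can also be a six-state hidden Markov model in which all probabilities other than the structural zeros and ones are free. The alphabet and sequence length depend on $\varphi$, $m$ and $\lambda$.*

*c) $\Pi_m(\varphi)=0$ if and only if some polynomial $Q$ of degree at most $m$ has the property that $Q(\mu)$ minimizes $C(\cdot,\mu)$ for every $\mu\in[-1,1]$.*

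The proof is in Appendix A. Part b) applies to every training method whose regret tends to zero, so the failure cannot be blamed on the choice among minimizers.

From now on $N$ is the even member of $\{m,m+1\}$. By part a), the price depends on $m$ only through $N$.

### 4.1 Support vector machines

For the hinge loss $\varphi(t)=(1-t)_+$, let $\bar t$ be $t$ clipped to $[-1,1]$. Then

$$C(t,\mu)=1-\mu\bar t+\tfrac12(|t|-1)_+(1-\mu\operatorname{sign}t),\tag{5}$$

and the minimum over $t$ is $1-|\mu|$. Define

$$\varepsilon_m=\min_{q\ \text{odd},\ \deg q\le m}\ \max_{0\le u\le1}\ \max\Big\{u\,(1-q(u)),\ \tfrac12(1-u)(q(u)-1)\Big\}.\tag{6}$$

The minimum exists, since a bound on the objective bounds $q$ on $[\frac14,\frac12]$.

Let $E_N$ be the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree at most $N$. Bernstein [3] proved that $NE_N$ tends to a limit $\beta$ through even $N$. Its value is $\beta=0.28016\ldots$ [11].

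**Theorem 2** *For the hinge loss, in the setting of Section 3:*

*a) $\Pi_m=\varepsilon_m$, and $\mathcal E(f)\le\varepsilon_m+\operatorname{Reg}(f)$ for every model and every $f\in\mathcal F_m$.*

*b) $\Pi_1=\Pi_2=(\sqrt2-1)/4$.*

*c) $\Pi_m\le2E_N$ for all $m$, and $m\,\Pi_m\to2\beta=0.5603\ldots$*

We first show that an optimal $q$ in (6) is nonnegative on $[0,1]$. Put $k=N/2$, and note that $\varepsilon_m>0$ because $q(0)=0$. Let $A$ and $B$ be the sets where the first and second expressions in (6) equal $\varepsilon_m$. They are disjoint compact subsets of $(0,1]$, with $q<1$ on $A$ and $q>1$ on $B$.

There must be points $u_0<\dots<u_k$ lying alternately in $A$ and $B$. Otherwise some polynomial $\pm u\prod_j(u^2-s_j^2)$, with at most $k-1$ quadratic factors, is positive on $A$ and negative on $B$. Adding a small multiple of it would improve $q$.

Hence $q-1$ has $k$ roots, one in each interval $(u_{j-1},u_j)$, and $q'$ has $k-1$ roots between them. Since $q'$ is even, nonzero and of degree at most $2k-2$, it has no other positive root. So $q$ increases from $0$ to $1$ between the origin and the first of these $k$ roots. Therefore $u_0\in A$ and $\varepsilon_m=u_0(1-q(u_0))\le u_0$. For $u\ge u_0$ we get $q(u)\ge1-\varepsilon_m/u\ge0$, as claimed.

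For this $q$, equation (5) gives $C(q(\mu),\mu)\le1-|\mu|+\varepsilon_m$. It also gives Zhang's inequality [13], $e(\mu,t)\le C(t,\mu)-(1-|\mu|)$. Since $q(\mu)\in\mathcal F_m$,

$$\mathcal E(f)\le R(f)-E(1-|\mu|)\le\operatorname{Reg}(f)+\varepsilon_m .$$

Conversely, let $\Lambda(c,Q)=\lambda$, and put $q=cQ$ and $c'=\max(1,c)$. The triples $(u,0,-u)$, $(u,1,-u)$ and $(u,1,\frac{1-u}2)$ give

$$u(c'-q(u))\le\lambda,\qquad\tfrac12(1-u)(q(u)-c')\le\lambda\qquad(0\le u\le1).$$

Using $q/c'$ in (6) shows that $\varepsilon_m\le\lambda$. Theorem 1a) now completes part a).

For part b), write $q(u)=bu$. If $b\le1$, the objective is at least $1/4$. If $b>1$, the two maxima are $1/(4b)$ and $(b-1)^2/(8b)$. The first decreases in $b$, the second increases, and they meet at $b=1+\sqrt2$. Part c) is proved in Appendix B.1.

### 4.2 Logistic regression

The logistic loss is the one used in the experiments of [4]. It is smooth and strictly convex, but it does not improve the order.

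**Theorem 3** *For the logistic loss, in the setting of Section 3 and for every $m\ge1$,*

$$\frac1{30N}\le\Pi_m\le\frac{3.2}N .$$

The proof is in Appendix B.2. For the hinge loss the obstacle is the jump of the optimal prediction at $\mu=0$. Here it is the divergence of the log odds at $\mu=\pm1$.

## 5 Examples

Our first example has six points: the three below, and their mirror images, which have the same probabilities and the opposite $\mu$, $z$ and $r$.

| probability | $\mu$ | $z$ | $r$ |
|---|---|---|---|
| 0.250 | 0.2 | −0.01 | −1/5 |
| 0.105 | 0.2 | 1 | −69/350 |
| 0.145 | 0.7 | 1 | 101/725 |

The mixture (10) of Appendix A, with $\gamma=1/20$, is a correct model with $\mathcal F_1=\operatorname{span}\{1,\mu,z\}$. Each $(\mu,z,r)$ is a triple for the hinge loss, and $Er=Er\mu=Erz=0$. So $f=z$ minimizes the risk.

At the four points with $|z|=1$, $r$ is interior to the subdifferential, so every minimizer agrees with $z$ there. These points are not collinear in the $(\mu,z)$ plane, and the minimizer is unique. The MAP rule has error $0.3275$, while the support vector machine has error $0.4275$.

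The failure also occurs in a standard model with nearby classes, the regime that motivates the kernel in [4]. It is related to the degenerate solutions of linear support vector machines studied in [8].

**Proposition 4** *Fix $m\ge1$ and $b>0$. Let the classes be $\mathcal N(\pm\rho,1)$, with prior log odds $2b\rho$. Take the Fisher kernel of the two-component Gaussian mixture with free weight, means and variances. Let $f_\rho\in\mathcal F_m$ have hinge risk no larger than that of the constant function $1$. Then $\mathcal E(f_\rho)/\mathcal E(1)\to1$ as $\rho\to0$.*

Thus the machine retains asymptotically none of the advantage of the MAP rule over always predicting the more common class.

To prove this, put $y=x+b$, so that $\mu=\tanh\rho y$. Every element of $\mathcal F_m$ has the form $g(\rho y)$, with $g$ in the fixed space $\operatorname{span}\{s^i\tanh^js: i\le2m,\ j\le m\}$. Choose a basis $g_l(s)=s^{n_l}(1+O(s))$ of this space with distinct orders $n_l$. Then $\rho^{-n_l}g_l(\rho y)\to y^{n_l}$ locally uniformly.

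By (5), the assumption on the risk reads

$$\tfrac12E\big[(|f_\rho|-1)_+(1-\mu\operatorname{sign}f_\rho)\big]\le E[\mu\bar f_\rho]-E\mu .\tag{7}$$

The right side is $O(\rho)$, so $(|f_\rho|-1)_+\to0$ in $L^1$ on bounded intervals. The coefficients of $f_\rho$ in the rescaled basis are therefore bounded. Every subsequential limit is a polynomial bounded by $1$ on $\mathbb R$, hence a constant $c\le1$.

The right side of (7) is also nonnegative. Dividing it by $\rho$ and using dominated convergence gives $cb\ge b$. So $f_\rho\to1$ locally uniformly. Both $\mathcal E(f_\rho)/\rho$ and $\mathcal E(1)/\rho$ then tend to $E(-G-b)_+>0$, where $G$ is standard normal. This proves the proposition.

## 6 Discussion

The Fisher score contains the posterior probability, by (2). The hinge loss needs its thresholded value and the logistic loss needs its log odds. The price measures how well a kernel of degree $m$ can supply these functions. Additional scores cannot raise it beyond that, and one additional score is enough to approach it.

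Two consequences are practical. First, the quadratic Fisher kernel has the same worst case as the linear one. Second, the squared loss and the squared hinge loss have optimal prediction $\mu$ [13], so their price is zero at every degree. For them the guarantee of [4] does hold when the model is correct, in agreement with the preference for the squared loss in [10].

We have not identified an asymptotic constant for logistic regression. Our upper bounds also say nothing about misspecified models, where a trained classifier can gain on the MAP rule as well as lose to it.

## A Derivation of the price formula

Let $\lambda^*$ be the infimum in Theorem 1a). We show that $\Pi_m\le\lambda^*$, and then construct models whose excess error approaches $\lambda^*$.

### A.1 The upper bound

Fix $c>0$ and $Q$ with $\lambda=\Lambda(c,Q)<\infty$, and let $\|Q\|$ be the maximum of $|Q|$ on $[-1,1]$. For $0<s<1$ put $t_s=(1-s)t+sQ(\mu)$, and let $r_s$ be a subgradient at $t_s$. By convexity,

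$$\frac cs\,[C(t,\mu)-C(t_s,\mu)]\ \ge\ c\,r_s(t-Q(\mu))=\frac{c\,r_s(t_s-Q(\mu))}{1-s}\ \ge\ \frac{e(\mu,t_s)-\lambda}{1-s}.$$

If $e(\mu,t_s)\ge e(\mu,t)$, the last expression is at least $e(\mu,t)-\lambda/(1-s)$.

Otherwise we may assume by symmetry that $\mu>0$ and $t\le0<t_s$. Then $t_s\le s\|Q\|$ and $0<Q(\mu)\le Q(\mu)-t\le\|Q\|/(1-s)$. By (F1), $r_s\le-a\mu+\omega(s)$, where $\omega(s)\ge0$ tends to $0$ with $s$ and does not depend on $\mu$ or $t$. The triple $(\mu,0,-a\mu)$ gives $ca\mu Q(\mu)\ge\mu-\lambda$. Hence

$$c\,r_s(t-Q(\mu))\ge\mu-\lambda-\frac{c\,\omega(s)\|Q\|}{1-s}.$$

Now set $t=f(X)$ and take expectations. Since $(1-s)f+sQ(\mu)\in\mathcal F_m$, the two cases together give

$$\mathcal E(f)\le\frac{\lambda+c\,\omega(s)\|Q\|}{1-s}+\frac cs\operatorname{Reg}(f)$$

for every model. Letting the regret and then $s$ tend to zero proves $\Pi_m\le\lambda^*$.

### A.2 A least favourable distribution

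This step uses the classical duality for moment problems [6]. Let $\Omega$ be the set of triples with $|\mu|<1$. For real $c$ and any polynomial $q$ of degree at most $m$, put

$$L(c,q)=\sup_\Omega\{e^\circ(\mu,t)-r(ct-q(\mu))\}.$$

Allowing $\mu=\pm1$ does not change this supremum, by continuity in $\mu$. Neither does replacing $e^\circ$ by $e$, by (F1). So $L(c,cQ)=\Lambda(c,Q)$.

The function $L$ is convex, nonnegative, lower semicontinuous, and invariant under $q(\mu)\mapsto-q(-\mu)$. It is infinite for $c<0$ by (F2). It is finite at $(1,0)$, because $rt\ge C(t,\mu)-C(0,\mu)\ge-\varphi(0)$. It follows that $\inf L=\lambda^*$.

Suppose first that a polynomial $Q$ as in Theorem 1c) exists. Then $r(t-Q(\mu))\ge0$ for all triples, and $\mu Q(\mu)>0$ for $\mu\ne0$. When $\mu t\le0$ we have $r(t-Q(\mu))\ge a\mu Q(\mu)$. Thus

$$L(c,cQ)\le\sup_\mu|\mu|\,(1-ca|Q(\mu)|)\to0\qquad(c\to\infty),$$

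and $\Pi_m=\lambda^*=0$.

Assume from now on that no such polynomial exists. Then

$$r(ct-q(\mu))\ge0\ \text{ on }\Omega\quad\Longrightarrow\quad(c,q)=0 .\tag{8}$$

Indeed, (F2) excludes $c<0$, and it forces $q=0$ when $c=0$. If $c>0$, then $q(\mu)/c$ minimizes $C(\cdot,\mu)$ for $|\mu|<1$, and by continuity also for $\mu=\pm1$.

By compactness of the unit sphere, (8) already holds with $\Omega$ replaced by a finite subset. For any $\lambda$, the inequalities $e^\circ-r(ct-q(\mu))\le\lambda$ indexed by that subset define a compact set. In particular $L$ attains its infimum. The infimum is positive, since $L(c,q)=0$ would imply $(c,q)=0$ by (8), whereas $L(0,0)=1$.

Fix $0<\lambda<\lambda^*$. The inequalities indexed by all of $\Omega$ have no common solution, so by compactness finitely many of them have none. Farkas' lemma then gives a finitely supported probability distribution on $\Omega$ with

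$$E[rt]=0,\qquad E[r\mu^j]=0\quad(0\le j\le m),\qquad E\,e^\circ(\mu,t)>\lambda.\tag{9}$$

We add a few triples that will force uniqueness. For $|\mu|<1$, $C(\cdot,\mu)$ has a minimizer by (F2). Two different values of $\mu$ cannot share a nondegenerate interval of minimizers. If they did, $\varphi(t)$ and $\varphi(-t)$ would both be constant on that interval, forcing $\varphi'(0)=0$. So the minimizer $h(\mu)$ is unique outside a countable set.

By our assumption and continuity, $h$ is not a polynomial of degree at most $m$ on the complement of that set. Choose $m+2$ points $\mu_i$ there at which no such polynomial interpolates $h$. Give small positive masses to the triples $(\mu_i,h(\mu_i),0)$, which we call *anchors*, and renormalize. Conditions (9) still hold.

### A.3 Realization by a mixture

We need a second score from which $t$ can be computed, but which adds no other useful polynomial. Let $M$ exceed $|t|$ on the support, and let $T_j$ denote the Chebyshev polynomials. Given a triple, draw $z$ uniformly from the $m$ distinct roots of $T_m(z)=t/M$. These roots are $\cos((\alpha+2\pi l)/m)$ for $0\le l<m$, where $\alpha=\arccos(t/M)$. So $T_j(z)$ has conditional mean zero for $1\le j<m$.

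Let the example $Y$ consist of the triple and $z$. Write $P(y)$ for its distribution, and put $F=MT_m(z)=t$. The functions $\mu^iT_j(z)$ with $i+j\le m$ span the polynomials of degree at most $m$ in $(\mu,z)$. The variable $r$ is orthogonal to all of them: by (9) for $j=0$ and $j=m$, and by the conditional means otherwise.

For small $\gamma>0$, the functions

$$\eta_1=\tfrac{1+\mu}2,\qquad\eta_2=\tfrac{1-\mu}4+\gamma z,\qquad\eta_3=\tfrac{1-\mu}4-\gamma z\tag{10}$$

are positive and sum to one. Put $\pi_k=E\eta_k$ and $p_k(y)=P(y)\eta_k(y)/\pi_k$. Our model is $\sum_k\pi_kp_k$ with free weights, and $S=1$ exactly when $k=1$. Then $E[S\mid Y]=\mu$. The scores and the constant span $\{1,\mu,z\}$, so $\mathcal F_m$ is the polynomial space above. For every $g\in\mathcal F_m$,

$$R(g)\ge R(F)+E[r(g-F)]=R(F).\tag{11}$$

Equality requires the subgradient inequality to be an equality at every point. At the anchors $r=0$ and the pointwise minimizer is unique, so $g=F$ there.

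No nonzero polynomial of degree at most $m$ vanishes at all the anchor points. To see this, write it as $\kappa T_m(z)+\sum_{j<m}D_j(\mu)T_j(z)$. Vanishing at the $m$ roots above $\mu_i$ gives $D_j(\mu_i)=0$ for $j\ge1$, and $D_0(\mu_i)=-\kappa h(\mu_i)/M$. By the choice of the $\mu_i$, this forces $\kappa=0$ and all $D_j=0$.

So $F$ is the unique minimizer. Also $1,\mu,z$ are linearly independent, which makes $I$ positive definite. By convexity, all functions of sufficiently small regret are close to $F$. They have the sign of $F$ wherever $F\ne0$, and hence excess error greater than $\lambda$. This proves parts a) and c) of Theorem 1, and the first assertion of b).

### A.4 Realization by a hidden Markov model

Freeing the emission probabilities creates new scores. We make them useless by reusing the same parameters many times later in the sequence.

There are six states, $s_k$ and $s'_k$ for $k=1,2,3$.

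- State $s_k$ emits $y\sim p_k$ and moves to each $s'_l$ with probability $1/3$.
- State $s'_l$ emits a marker symbol $l$ and moves to $s_l$.
- The chain starts in $s_k$ with probability $\pi_k$, and $S=1$ exactly when it starts in $s_1$.

An example is a sequence $X=(y_0,l_1,y_1,\dots,l_n,y_n)$. All the initial, emission and transition probabilities that are not $0$ or $1$ are free parameters.

At the stated parameter values, $y_0$ has distribution $P$ and is independent of the rest of the sequence. The posterior of the initial state is $\eta_k(y_0)$. So $E[S\mid X]=\mu(y_0)$, and the scores of the initial distribution span $\{1,\mu,z\}$ together with the constant.

After $y_0$ the states are observed. The vector of remaining scores is therefore a bounded term plus the score of a fully observed Markov chain. The latter is independent of $y_0$ and is a martingale with bounded increments. Its limiting covariance per step is block diagonal, with positive definite multinomial information matrices as blocks.

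Call these scores, divided by $\sqrt n$, $G_n$. Then $(y_0,G_n)$ converges in distribution to $(y_0,G)$, where $G$ is an independent nondegenerate Gaussian vector. The moments of $G_n$ of each order are bounded in $n$. In particular, $I$ is positive definite for large $n$.

Now $\mathcal F_m$ consists of the polynomials of degree at most $m$ in $(\mu,z,G_n)$. Regard the risk as a convex function $R_n$ of their coefficients. If $\varphi$ grows at most polynomially, $R_n$ converges pointwise, and hence locally uniformly, to the risk $R_\infty$ obtained with $G$.

By independence, $r$ is orthogonal to every polynomial of degree at most $m$ in $(\mu,z,G)$, so (11) holds for $R_\infty$. If equality holds, then $g-F$ vanishes at each anchor point for almost every $G$. Applying the anchor argument to the coefficient of each monomial in $G$ gives $g=F$.

Thus $F$ is the unique minimizer of $R_\infty$. By convexity, for every neighbourhood of its coefficients there is a $\delta>0$ such that, for all large $n$, every function of regret at most $\delta$ has its coefficients in that neighbourhood. For such $g$, $E|g-F|$ is uniformly small. By Markov's inequality, $g$ has the sign of $F$ on $\{F\ne0\}$ except with arbitrarily small probability. The strict inequality in (9) then gives $\mathcal E(g)>\lambda$, which completes Theorem 1.

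## B The approximation problems

Bounding classification error through polynomial approximation is a familiar technique; see [5]. Here we need matching lower bounds as well.

### B.1 Bernstein's constant

Let $B$ be the best approximation to $|x|$ of degree at most $N=2k$. It is even. By Chebyshev's theorem in the variable $x^2$, the error $x-B(x)$ alternates at $k+2$ points of $[0,1]$. Its derivative has at most $k+1$ monomials, and so at most $k$ positive roots. Hence $0$ is an alternation point. The derivative there equals $1$, so the error there is $-E_N$.

Therefore $q=(B-E_N)/x$ is an odd polynomial of degree less than $N$, and $0\le u(1-q(u))\le2E_N$ on $[0,1]$. This gives $\varepsilon_m\le2E_N$.

For the lower bound, let $q$ be optimal in (6) and put $p(x)=xq(x)$. For $|x|<1$,

$$-\frac{2\varepsilon_m|x|}{1-|x|}\le|x|-p(x)\le\varepsilon_m .$$

The function $x|x|$ has a Lipschitz derivative. By Jackson's theorem, an odd polynomial of degree at most $N+1$ approximates it on $[-1,1]$ within $J/N^2$, for an absolute constant $J$. Dividing that polynomial by $x$ gives a polynomial $p_1$ of degree at most $N$ with $|x|\cdot\big||x|-p_1(x)\big|\le J/N^2$.

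Put $l=\lceil\sqrt N\rceil$, $w=(1-x^2)^l$ and $p_2=wp+(1-w)p_1$. Then

$$|x|-p_2=w\,(|x|-p)+(1-w)(|x|-p_1).$$

Since $0\le1-w\le lx^2$, the second term has absolute value at most $lJ/N^2$. The first term is at most $\varepsilon_m$, and at least

$$-4\varepsilon_m|x|(1-x^2)^{l-1}\ge-4\varepsilon_m/\sqrt{l-1}.$$

Adding a constant to $p_2$ to centre the error yields

$$2E_{N+2l}\le\varepsilon_m\Big(1+\frac4{\sqrt{l-1}}\Big)+\frac{2lJ}{N^2}.$$

Multiplying by $N$ and applying Bernstein's theorem gives $\liminf N\varepsilon_m\ge2\beta$. This proves Theorem 2c).

### B.2 The logistic loss

Rescaling the argument of the loss does not affect the price, so take $\varphi(t)=\log(1+e^{-2t})$. Then

$$C(t,\mu)=\log(2\cosh t)-\mu t,\qquad r=\tanh t-\mu,\qquad h(\mu)=\operatorname{artanh}\mu .$$

For $x=\cos\vartheta$ with $0<\vartheta<\pi$, the second derivative $C''(t)=\operatorname{sech}^2t$ lies within a factor $e^{2|t-h(x)|}$ of $\sin^2\vartheta$.

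We have $h(x)=\int_1^\infty x\,(s^2-x^2)^{-1}ds$. Define

$$H(x)=\int_1^\infty\frac{x}{s^2-x^2}\Big(1-\frac{T_N(x)}{T_N(s)}\Big)ds .$$

Since $T_N$ is even, $H$ is an odd polynomial of degree less than $N$. It equals $h$ at the zeros $x_i=\cos\vartheta_i$ of $T_N$, where $\vartheta_i=(2i-1)\pi/(2N)$ and $\sin\vartheta_i\ge1/N$. Substituting $s=\cosh y$ and using $s^2-x^2\ge2\sinh y\sin\vartheta$ gives

$$|h(x)-H(x)|\le\int_1^\infty\frac{|x|\,ds}{(s^2-x^2)T_N(s)}\le\frac\pi{4N\sin\vartheta}.\tag{12}$$

*Upper bound.* Let $\Delta(x)=C(H(x),x)-\inf_tC(t,x)$, which is even in $x$. For $|x|\le x_1$, (12) gives $|h-H|\le\pi/4$, and so

$$\Delta(x)\le\tfrac12e^{\pi/2}\sin^2\vartheta\,(h-H)^2\le e^{\pi/2}/N^2 .$$

For $x_1\le x\le1$ we have $0\le T_N(x)\le1$, so $H(x)\le h(x)$. Since $x/(s^2-x^2)$ increases in $x$,

$$H(x)\ge\int_1^\infty\frac{x_1}{s^2-x_1^2}\Big(1-\frac1{T_N(s)}\Big)ds\ge h(x_1)-\frac\pi4 .$$

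Therefore

$$\Delta(x)\le\int_{H(x)}^\infty(1-\tanh t)\,dt\le e^{-2H(x)}\le e^{\pi/2}\tan^2\frac\pi{4N}\le\frac{e^{\pi/2}}{N^2}.$$

Because $C''\le1$, we also have $e(\mu,t)^2\le2\,[C(t,\mu)-\inf C(\cdot,\mu)]$. Jensen's inequality now gives $\mathcal E(f)^2\le2e^{\pi/2}/N^2+2\operatorname{Reg}(f)$. Hence $\Pi_m\le3.2/N$.

*Lower bound.* Let $\Lambda(c,Q)=\lambda<\infty$, with $Q$ odd of degree less than $N$. Put

$$D=\sup_{\mu,t}\,(\mu-\tanh t)(t-Q(\mu)),$$

so that $cD\le\lambda$. We claim that $D\ge1/(52N^2)$. Suppose not.

Let $d_i=1/(4N\sin\vartheta_i)\le1/4$. If $|Q(x_i)-h(x_i)|\ge2d_i$, take $\mu=x_i$ and move $t$ a distance $d_i$ from $h(x_i)$ towards $Q(x_i)$. This gives $D\ge e^{-1/2}/(16N^2)$, a contradiction. So $|Q-H|<2d_i$ at every $x_i$.

We have $|T_N'(x_i)|=N/\sin\vartheta_i$ and $\sum_i(1-x_i)^{-1}=T_N'(1)=N^2$. Lagrange interpolation therefore gives

$$|Q(1)-H(1)|\le\sum_i\frac{2d_i\sin\vartheta_i}{N(1-x_i)}=\frac12 .$$

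Splitting the integral below at $y=1/N$,

$$H(1)=\int_0^\infty\frac{1-\operatorname{sech}Ny}{\sinh y}\,dy\le\frac14+\log\coth\frac1{2N}\le\frac14+\log(2.05N).$$

Take $\mu=1$ and $t=\log(2.05N)+\frac54$. Then $t-Q(1)\ge\frac12$, so $D\ge1/(1+e^{2t})\ge1/(52N^2)$. This contradiction proves the claim.

Finally, let $u=1/(\sqrt{52}\,N)$, so that $u^2\le D$ and $u<0.07$. Taking $\mu=u$ and $\tanh t=2u$ in the definition of $D$ gives

$$uQ(u)\le u\operatorname{artanh}(2u)+D\le3.02\,D .$$

The triple $(u,0,-u)$ then gives $\lambda\ge u-c\,uQ(u)\ge u-3.02\,\lambda$. So $\lambda\ge u/4.02>1/(30N)$, and Theorem 1a) completes the proof of Theorem 3.
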